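# Minimax Limits of Clustered Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A label-shuffled network is to be classified and unshuffled using $m$ vertex-aligned noisy networks from each of $k$ classes, whose background graphs are arbitrary and unobserved. Li, Arroyo, Pantazis and Lyzinski gave a sufficient condition for matching to the class means to succeed. For error levels at most $1/k$, we determine up to constant factors how asymmetric the backgrounds must be, and how far apart, for any procedure to succeed. The optimal procedure replaces class means by nonlinear edge weights. At a fixed noise level, the required separation decreases exponentially in $m$ until it is logarithmic in the number $n$ of vertices, and we find the exact exponents of this transition. At logarithmic asymmetry the procedure needs $O(\log n)$ networks per class, whereas matching to class means needs $\Omega(n/\log^2 n)$. Given logarithmically many networks per class, we also characterize recoverability, up to constants, for every individual collection of backgrounds.

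## 1 Introduction

Most methods for analyzing a population of networks require the vertices to correspond across the population. When a new network arrives without this correspondence, graph matching is used to restore it.

The limits of graph matching are best understood when the underlying graph is random. Sharp thresholds for correlated Erdős–Rényi pairs appear in [6, 15]. Recent work treats several graphs [1], sparse inhomogeneous models [13] and Markovian noise [10]. Much less is known for a fixed, arbitrary graph observed through the following error model.

**Definition 1.** For a graph $B$, write $S\sim\mathrm{BF}(B,p)$ if $S$ is obtained by reversing the edge status of each vertex pair of $B$ independently with probability $p$.

For a single *observed* graph $B$, Arroyo et al. [2] give sufficient conditions and necessary conditions for consistency of maximum likelihood matching. Their necessary conditions concern a single near-automorphism, or linearly many disjoint ones of bounded support, and do not match the sufficient conditions for general $B$.

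### 1.1 Classifying a shuffled graph

Shuffled graph classification was studied by Vogelstein and Priebe [14]. Li et al. [9] combine it with label recovery. They consider $k$ *unobserved* backgrounds and match the shuffled graph to the mean of the noisy graphs in each class.

Their theorem on this *clustered matching* [9, Theorem 3] reads as follows. Let $h$ consist of a wrong class and an alignment that mislabels $\xi$ vertices. Let $X_h$ be the amount by which the trace objective of the truth exceeds that of $h$. If
$$\mathbb E X_h=\omega\big(n\sqrt{\xi\log n}\big)\tag{1}$$
for all such $h$ with $\xi\ge2$, then all the $X_h$ are positive with probability $1-e^{-\omega(\log n)}$. Their proof absorbs a factor $k$, so we read the result with $k$ polynomial in $n$.

Condition (1) does not weaken as the number $m$ of graphs per class grows, and it has no converse. The theorem also does not treat wrong alignments within the true class. The information-theoretic limits of the problem are left open in [9].

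Our main result, Theorem 1, determines these limits. Suppose that moving $\xi$ vertices of a background always changes at least $\gamma\xi$ vertex pairs, and that distinct backgrounds differ in at least $D$ pairs under every alignment. We find the critical orders $\gamma^*$ and $D^*$. For fixed $p$ and a polynomially small error level at most $1/k$, they are as follows, where $K=(1-2p)\log\frac{1-p}{p}$ and $\beta_1,\beta_2$ are explicit.

| Graphs per class | $\gamma^*$ | $D^*$ |
|---|---|---|
| $m=O(1)$ | $\sqrt{n\log n}$ | $n\sqrt{\log n}$ |
| $m\sim a\log n$ | $n^{\beta_1(a)+o(1)}$ | $n^{\beta_2(a)+o(1)}$ |
| $m\ge 2K^{-1}\log n$ | $\log n$ | $\log n$ |

We also weaken (1) without any asymmetry assumption, both for the original statistic (Proposition 1) and for our procedure (Corollary 2). Finally, Theorem 3 gives a condition that is necessary and sufficient, up to constants, for each individual collection of backgrounds. Its case $k=1$ closes the gap in [2] up to constants.

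The separation viewpoint follows Collier and Dalalyan [5], whose rates for Gaussian feature matching are analogous to the two extreme values of $\gamma^*$. A related Gaussian problem without shuffling is sparse classification [7]. We use several established devices: estimation by pairwise tests [3], products of bets as test statistics [12], and Hölder's inequality over a coloring of a dependency graph [8]. Robust asymmetry of random graphs is studied in [11].

**Notation.** Let $N=\binom n2$. Except in Proposition 1, graphs are $\pm1$ vectors indexed by vertex pairs $e$, and $d(\cdot,\cdot)$ is Hamming distance. For permutations $\sigma,\tau$, put $(B\circ\sigma)_e=B_{\sigma(e)}$ and $\xi(\sigma,\tau)=|\{v:\sigma(v)\ne\tau(v)\}|$. We assume $p\in[p_0,1/2)$ for a fixed $p_0>0$. Unless declared fixed, $p$ may tend to $1/2$ at any rate. Set
$$\theta=1-2p,\qquad \lambda=\log\frac{1-p}{p},\qquad K=\theta\lambda,\qquad \Lambda(s)=\log\big((1-p)e^{s\lambda}+pe^{-s\lambda}\big).$$
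Positive constants $c,C,n_0$ depend only on $p_0$, or on $p$ when it is fixed.

## 2 Weighted graph matching for classification

Let $B^{(1)},\dots,B^{(k)}$ be the backgrounds. A *hypothesis* is a pair $h=(j,\sigma)$ of a class and a permutation, and $B_h=B^{(j)}\circ\sigma$. The true hypothesis is $h^*=(r,\sigma^*)$. We observe independent graphs
$$S^{(j)}_i\sim \mathrm{BF}(B^{(j)},p)\quad(i\le m,\ j\le k),\qquad R\sim\mathrm{BF}(B_{h^*},p).$$
A procedure *errs* if it does not output $h^*$. As in [9, Theorem 3], the classes of the in-sample graphs $S_i^{(j)}$ are known. For unequal class sizes, our upper bounds hold with $m$ the smallest size. We take $p$ as known, and relax this in Remark 1.

Put $z^{(j)}=\sum_iS_i^{(j)}$. For $\delta>0$ define
$$w_\delta(x,y)=\frac{\delta\sinh(\lambda(x-y)/2)}{\delta\cosh(\lambda(x-y)/2)+\cosh(\lambda(x+y)/2)}.$$
Given sums $x,y$ of noisy copies of two bits, this weight estimates half the difference of the bits, when the prior odds that they differ are $\delta$.

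Let $z,z'$ be independent sums of $m$ independent signs of mean $\theta$, and define
$$\mu(\delta)=\mathbb E\,w_\delta(z,-z'),\qquad \Psi(d,u)=\theta^2d\,\mu(d/u).$$
The function $\Psi(d,u)$ measures the information carried by $d$ disagreements at unknown locations among $u$ vertex pairs.

**Lemma 1.** We have $0<\mu\le1$. The function $\mu(\delta)$ is nondecreasing, and $\mu(\delta)/\delta$ is nonincreasing. For $t>0$ and $s\in[0,1]$,
$$\tfrac14(1-e^{-2\lambda t})^2\min(1,\delta e^{\lambda t})\,\mathbb P(z\ge t)^2\ \le\ \mu(\delta)\ \le\ \delta^se^{2m\Lambda(s/2)}.\tag{2}$$
In particular:

i. For fixed $p$, $\mu(\delta)\ge c\min(1,\delta e^{Km})$.

ii. If $m\theta^2\ge2\log n$, then $\mu(n^{-2})\ge c$.

All proofs are in the Appendix.

Fix a set $\Delta$ of $L$ positive numbers. For $h=(j,\sigma)$, $h'=(j',\sigma')$ and a set $F$ of vertex pairs, let
$$M_F(h,h')=\max_{\delta\in\Delta}\prod_{e\in F}\Big(1+\frac\theta4R_e\,w_\delta\big(z^{(j)}_{\sigma(e)},z^{(j')}_{\sigma'(e)}\big)\Big).\tag{3}$$
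We say that $h$ *beats* $h'$ on $F$ if $M_F(h,h')>M_F(h',h)$. We consider two procedures.

i. **One-stage matching.** Let $F$ contain all vertex pairs. Output the hypothesis that beats all others.

ii. **Two-stage matching.** Give each entry $R_e$ and each entry $z_e^{(j)}$ an independent uniform mark in $\{1,2\}$. Let $F_s(h,h')$ be the set of $e$ for which the three entries in the corresponding factor of (3) all have mark $s$. First, for each $j$, find the hypothesis $(j,\hat\sigma_j)$ that beats all others of class $j$ on the sets $F_1$. Then output the one among these $k$ candidates that beats the rest on the sets $F_2$.

Whenever no winner exists, a fixed default is used.

## 3 The reach and the limits of class means

### 3.1 When averaging suffices

With graphs coded by $0/1$ and class means $\bar S^{(j)}$, the statistic of [9] for $h=(j,\sigma)$ is
$$X_h=2\sum_eR_e\big(\bar S^{(r)}_{\sigma^*(e)}-\bar S^{(j)}_{\sigma(e)}\big).$$
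Write $\xi_h=\xi(\sigma,\sigma^*)$ and $d_h=d(B_h,B_{h^*})$. Condition (1) can already be weakened for this statistic.

**Proposition 1.** Let $0<\alpha\le1/2$. Suppose that every wrong-class hypothesis satisfies
$$\mathbb EX_h\ge C\big(n\sqrt{\log(k/\alpha)}+\xi_h\sqrt{n\log n}\big).$$
Then all these $X_h$ are positive with probability at least $1-\alpha$.

### 3.2 When averaging fails

**Definition 2.** A graph $B$ is *$\gamma$-rigid* if $d(B\circ\sigma,B\circ\tau)\ge\gamma\,\xi(\sigma,\tau)$ for all $\sigma,\tau$. The family $\mathcal B(\gamma,D)$ consists of the $k$-tuples of $\gamma$-rigid graphs with $d(B^{(i)},B^{(j)}\circ\sigma)\ge D$ for all $i\ne j$ and all $\sigma$.

**Proposition 2.** Fix $p$, and let $\gamma=o(\sqrt{n/m})$ be a positive integer. There are $\gamma$-rigid backgrounds for which, with probability at least $1/2-o(1)$, the true alignment does not minimize the Frobenius distance from $R$ to the mean of its own class.

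Thus averaging requires $m=\Omega(n/\log^2n)$ when $\gamma=\Theta(\log n)$. It fails because every vertex pair on which two hypotheses agree still contributes noise to their comparison. The weights $w_\delta$ suppress most of this noise.

## 4 Optimal clustered matching

### 4.1 The critical separations

For an error level $\alpha\in(0,1/2]$, define $\gamma^*$ and $D^*$ by
$$\Psi(\gamma^*,n)=\log(n/\alpha),\qquad \Psi(D^*,N)=\log(k/\alpha).$$
These equations have unique solutions, since $\Psi(\cdot,u)$ increases continuously from $0$ to $\infty$.

**Theorem 1.**

i. If $\gamma\ge C\gamma^*$ and $D\ge CD^*$, then two-stage matching errs with probability at most $\alpha$, for all backgrounds in $\mathcal B(\gamma,D)$ and all $h^*$. It uses a set $\Delta$ depending only on $(n,k,m,p,\alpha)$.

ii. Suppose that $n\ge n_0$, $e^{-cn}\le\alpha\le1/100$ and $2\le k\le1/\alpha$. Let $\gamma\le cn$ and $D\le cN$ be positive integers. If $\gamma\le c\gamma^*$ or $D\le cD^*$, then every procedure errs with probability greater than $\alpha$ for some backgrounds in $\mathcal B(\gamma,D)$ and some $h^*$.

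The lower bound on $D$ holds even if $\sigma^*$ is revealed. Hence, once the backgrounds are rigid enough for label recovery, shuffling costs only a constant factor in the class separation.

To compare with (1), let $E_j$ be the number of edges of $B^{(j)}$. The expectation formula in [9, Section 4] rearranges to
$$\mathbb EX_h=\theta^2d_h+\theta(E_r-E_j)\le2d_h.\tag{4}$$
If the best alignment of two backgrounds moves a positive fraction of the vertices, (1) therefore forces them to be $\omega(n^{3/2}\sqrt{\log n})$ apart. For fixed $p$, polynomial $k/\alpha$ and rigid backgrounds, Theorem 1 needs distance of order $n\sqrt{\log n}$ when $m=1$, and of order $\log n$ when $m\ge2K^{-1}\log n$.

**Corollary 1.** Fix $p$, and suppose $\log(k/\alpha)=n^{o(1)}$.

i. If $m=O(1)$, then $\gamma^*=\Theta(\sqrt{n\log(n/\alpha)})$ and $D^*=\Theta(n\sqrt{\log(k/\alpha)})$.

ii. If $m/\log n\to a\in[0,\infty)$, then $\gamma^*=n^{\beta_1(a)+o(1)}$ and $D^*=n^{\beta_2(a)+o(1)}$, where
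$$\beta_i(a)=\max_{0\le s\le1}\frac{is-2a\Lambda(s/2)}{1+s}.$$
Moreover, $\beta_i(a)>0$ exactly when $a<i/K$.

iii. If $Km\ge\log n$, then $\gamma^*=\Theta(\log(n/\alpha))$. If $Km\ge2\log n$, then $D^*=\Theta(\log(k/\alpha))$.

So $K^{-1}\log n$ and $2K^{-1}\log n$ are sharp sample-size thresholds, at which the required asymmetry and class separation stop being polynomial in $n$.

### 4.2 Arbitrary backgrounds

Theorem 1(i) follows from bounds that assume nothing about the backgrounds. Put
$$\psi(d,u)=\theta^2d\,\max\{\mu(\delta):\delta\in\Delta,\ \delta\le d/u\},$$
with $\max\emptyset=0$. Let $u_h=n\xi_h$ if $h$ has class $r$, and $u_h=N$ otherwise. For $j\ne r$, let $D_j=\min_\sigma d_{(j,\sigma)}$.

**Theorem 2.**

i. Let $\mathcal H$ be any set of false hypotheses. In one-stage matching, $h^*$ beats every member of $\mathcal H$ except with probability at most
$$(L+1)\sum_{h\in\mathcal H}e^{-\psi(d_h,u_h)/48}.$$

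ii. Two-stage matching errs with probability at most
$$\sum_{h\ne h^*}e^{-d_h/120}+(L+1)\Big(\sum_{h=(r,\sigma)\ne h^*}e^{-\psi(d_h/20,\,u_h)/48}+\sum_{j\ne r}e^{-\psi(D_j/20,\,N)/48}\Big).$$

**Corollary 2.** Fix $p$ and take $\Delta=\{2^{-i}:0\le i\le\lceil2\log_2n\rceil\}$. Put $t_h=(\xi_h+1)\log n+\log(k/\alpha)$. Suppose that every wrong-class hypothesis satisfies
$$d_h\ge C\big(t_h+e^{-Km/2}\,n\sqrt{t_h}\big).\tag{5}$$
Then, with probability at least $1-\alpha$, $h^*$ beats all of them in one-stage matching.

This event identifies the class, because two hypotheses cannot beat each other. By (4), condition (1) implies (5) for some $\alpha=n^{-\omega(1)}$. This includes $\xi_h=0$, since a transposition changes $d_h$ by at most $2n$. Corollary 2 thus gains a factor $e^{-Km/2}$ over (1), down to the floor $t_h$.

For a fixed collection of backgrounds, define
$$Z(t)=\max_h\sum_{h'\ne h}\exp\big(-t\,\theta^2d(B_h,B_{h'})\big).$$

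**Theorem 3.** Let $k\ge1$, and let the backgrounds be arbitrary.

i. If $m\theta^2\ge2\log n$, then one-stage matching with $\Delta=\{n^{-2}\}$ errs with probability at most $2Z(c)$ for every $h^*$.

ii. If some procedure, even one given the backgrounds, errs with probability at most $\alpha<1$ for every $h^*$, then $Z(C)\le\alpha/(1-\alpha)^2$.

In this range of $m$, therefore, $Z(c)\to0$ is sufficient for consistent recovery and $Z(C)\to0$ is necessary. Part (ii) is a short change of measure. An analogous two-sided bound for Gaussian decoding of lattices appears in [4].

**Remark 1.** Suppose that $p$ is known only to lie in a fixed interval $[p_0,p_1]\subset(0,1/2)$. After a small change to (3), the upper bounds of this section remain valid, with constants depending on the interval and error bounds multiplied by $O(\log n)$. See Appendix A.8.

## 5 Conclusion and discussion

The function $\Psi$ governs both label recovery and classification. Class means reduce the required asymmetry only polynomially in $m$, whereas the optimal reduction is exponential.

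Several questions remain. The constants in Theorem 1 are not sharp, and its converse assumes $k\le1/\alpha$. We have no characterization for individual collections when $m\theta^2$ is much smaller than $\log n$. Finally, our procedures search over all permutations, as does the exact matching analyzed in [9]. It would be useful to know how much of the gain survives in seeded or approximate algorithms.

## Appendix

### A.1 Facts used throughout

**Coloring.** Let $V_e\ge0$ be functions of independent inputs, each sharing inputs with at most two others. A greedy coloring splits them into three groups, each consisting of independent variables. Hölder's inequality then gives
$$\mathbb E\prod_eV_e^{1/3}\le\prod_e(\mathbb EV_e)^{1/3}.\tag{6}$$
The factors in (3) have this property. Indeed, distinct $e,e'$ share an input only if $j=j'$ and either $\sigma(e)=\sigma'(e')$ or $\sigma'(e)=\sigma(e')$.

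**Moments of the weights.** Given signs $b,b'$, let $x,y$ be independent sums of $m$ noisy copies of $b$ and $b'$, respectively. The mass function of $x$ has the form $\rho(x)e^{\lambda bx/2}$, with $\rho$ even. Since $w_\delta(y,x)=w_\delta(-x,-y)=-w_\delta(x,y)$,
$$\mathbb E[w_\delta(x,y)\mid b,b']=\mu(\delta)(b-b')/2.\tag{7}$$
By the same symmetries, $\mathbb E[w_\delta^2\mid b,b']$ takes one value $v_0$ when $b=b'$ and one value $v_1$ when $b\ne b'$.

Now let $b$ be uniform and, independently, let $b'=-b$ with probability $q=\delta/(1+\delta)$ and $b'=b$ otherwise. Bayes' rule gives $w_\delta(x,y)=\mathbb E[(b-b')/2\mid x,y]$. Consequently
$$\mathbb Ew_\delta^2=\mathbb E[w_\delta\,(b-b')/2]=q\mu(\delta),\qquad\text{that is,}\qquad v_0+\delta v_1=\delta\mu(\delta).\tag{8}$$

### A.2 Proofs of Lemma 1 and Corollary 1

*Proof of Lemma 1.* When $(b,b')=(1,-1)$, exchanging $x$ and $y$ multiplies their probability by $e^{-\lambda(x-y)}$. Pairing these outcomes gives
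$$\mu(\delta)=\mathbb E\big[w_\delta(z,-z')(1-e^{-\lambda(z+z')})\,\mathbf 1\{z+z'>0\}\big],\tag{9}$$
where
$$w_\delta(z,-z')=\frac{\delta(1-e^{-\lambda(z+z')})}{\delta(1+e^{-\lambda(z+z')})+e^{-\lambda z}+e^{-\lambda z'}}.$$
The range and monotonicity claims follow term by term.

If $z,z'\ge t$, the weight is at least $\frac14(1-e^{-2\lambda t})\min(1,\delta e^{\lambda t})$. It is always at most
$$\min(1,\delta e^{\lambda z},\delta e^{\lambda z'})\le\delta^se^{s\lambda(z+z')/2}.$$
These two bounds give (2).

For (i), take $t=\max(1,\theta m-2)$. A binomial median is within one of the mean, so $\mathbb P(z\ge\theta m-2)\ge1/2$. Also $\mathbb P(z\ge1)\ge1/4$, because $\mathbb P(z=0)\le1/2$ and $\mathbb P(z>0)\ge\mathbb P(z<0)$.

For (ii), take $t=\theta m/2$. Since $\lambda\ge2\theta$, we have $\lambda t\ge2\log n$. Hoeffding's inequality gives $\mathbb P(z\ge t)\ge1-n^{-1/4}$. ∎

*Proof of Corollary 1.* Parts (i) and (iii) follow from Lemma 1(i) and the upper bound in (2), with $s=1$ and $s=0$ respectively.

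For (ii), we claim that if $\delta=n^{-y+o(1)}$ with $y>0$, then
$$\frac{\log\mu(\delta)}{\log n}\longrightarrow\min_{0\le s\le1}\{-sy+2a\Lambda(s/2)\}.$$
The upper bound is (2). If $a=0$, the lower bound is Lemma 1(i).

If $a>0$, let $s_0$ be the minimizer and put $G=-y+a\Lambda'(s_0/2)$. Optimality on $[0,1]$ gives $\min(0,G)=s_0G$. For $t=m\Lambda'(s_0/2)/\lambda$, the binomial large deviation formula gives
$$\log\mathbb P(z\ge t)=-m\big[\tfrac{s_0}2\Lambda'(s_0/2)-\Lambda(s_0/2)\big]+o(m).$$
The lower bound in (2) therefore has exponent
$$s_0G-as_0\Lambda'(s_0/2)+2a\Lambda(s_0/2)=-s_0y+2a\Lambda(s_0/2),$$
which proves the claim.

For $b<i$, it follows that $\Psi(n^b,n^{i+o(1)})$ has exponent $\min_s\{(1+s)b-is+2a\Lambda(s/2)\}$. This is positive for $b>\beta_i(a)$ and negative for $b<\beta_i(a)$. Since $\beta_i(a)\le i/2$, this determines the exponents of $\gamma^*$ and $D^*$. The last assertion holds because $\Lambda$ is convex, with $\Lambda(0)=0$ and $\Lambda'(0)=K$. ∎

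### A.3 Proof of Theorem 2

**Lemma 2.** Let $h=(j,\sigma)\ne h^*$, and let $F$ be a deterministic set containing at least $d$ pairs on which $B_h$ and $B_{h^*}$ differ. Then $h^*$ fails to beat $h$ on $F$ with probability at most $(L+1)e^{-\psi(d,u_h)/48}$.

*Proof.* Since $\psi$ is nondecreasing in $d$, we may take $d$ to be the exact number of such pairs. Write $\psi=\psi(d,u_h)$, and assume $\psi>0$, as otherwise there is nothing to prove. For $\delta\in\Delta$, put
$$Y_e=\tfrac\theta4R_e\,w_\delta\big(z^{(r)}_{\sigma^*(e)},z^{(j)}_{\sigma(e)}\big)\in[-\tfrac14,\tfrac14].$$
This vanishes if $(r,\sigma^*(e))=(j,\sigma(e))$, which leaves at most $u_h$ pairs. For each remaining pair, the three inputs are independent. By (7), $\mathbb EY_e=\theta^2\mu(\delta)/4$ where $B_h$ and $B_{h^*}$ differ, and $\mathbb EY_e=0$ elsewhere.

By (6), $\mathbb E\prod_{e\in F}(1-Y_e)^{1/3}\le1$ for every $\delta$. Markov's inequality and a union bound give
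$$\mathbb P\big(M_F(h,h^*)^{1/3}\ge e^{\psi/48}\big)\le Le^{-\psi/48}.$$

Now take the value $\delta\le d/u_h$ that attains $\psi$. Then $\sum_{e\in F}\mathbb EY_e=\psi/4$, and (8) gives
$$\sum_{e\in F}\mathbb EY_e^2\le\frac{\theta^2}{16}(dv_1+u_hv_0)\le\frac{\theta^2d}{16\delta}(\delta v_1+v_0)=\frac\psi{16}.$$
Using $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/4$, together with (6), we obtain $\mathbb E\prod_{e\in F}(1+Y_e)^{-1/3}\le e^{-\psi/24}$. Hence
$$\mathbb P\big(M_F(h^*,h)^{1/3}\le e^{\psi/48}\big)\le e^{-\psi/48}.$$
Outside these two events, $h^*$ beats $h$. ∎

Part (i) of Theorem 2 follows by a union bound.

For part (ii), let $A_h$ count the disagreements of $B_h$ and $B_{h^*}$ that lie in $F_s(h^*,h)$. Here $s=1$ if $h$ has class $r$, and $s=2$ otherwise. Each disagreement involves three distinct marks, so it is retained with probability $1/8$. Applying (6) to the marks gives
$$\mathbb P(A_h<d_h/20)\le e^{d_h/60}\,\mathbb Ee^{-A_h/3}\le\exp\Big(\frac{d_h}{60}-\frac{(1-e^{-1})d_h}{24}\Big)\le e^{-d_h/120}.$$
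This accounts for the first sum.

Condition on marks for which $A_h\ge d_h/20$ for every $h\ne h^*$. By Lemma 2, the probability that $\hat\sigma_r\ne\sigma^*$ is at most $L+1$ times the second sum.

Next condition also on all entries with mark 1, and suppose that $\hat\sigma_r=\sigma^*$. Every $\hat\sigma_j$ is now fixed, while the entries with mark 2 keep their original joint law. The comparison of $h^*$ with $(j,\hat\sigma_j)$ uses only these entries, and it retains at least $D_j/20$ disagreements. Applying Lemma 2 to the $k-1$ comparisons gives the third sum. ∎

### A.4 Proof of Theorem 1(i)

The families $\mathcal B(\gamma,D)$ are nested, so we may assume $\gamma=C\gamma^*$ and $D=CD^*$. Lemma 1 gives
$$\gamma\ge\Psi(\gamma,n)\ge C\log(n/\alpha),\qquad D\ge\Psi(D,N)\ge C\log(k/\alpha).\tag{10}$$
Take $\Delta=\{\gamma/(20n),\,D/(20N)\}$.

If $h$ has class $r$, then $d_h\ge\gamma\xi_h$. Hence $\psi(d_h/20,u_h)\ge\xi_h\Psi(\gamma,n)/400$ by Lemma 1. Similarly, $\psi(D_j/20,N)\ge\Psi(D,N)/400$.

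For $j\ne r$, let $\tau_j$ attain $D_j$. For $h=(j,\sigma)$, rigidity and the triangle inequality give $\gamma\xi(\sigma,\tau_j)\le d_h+D_j\le2d_h$. Since also $d_h\ge D$,
$$d_h\ge D/2+\gamma\xi(\sigma,\tau_j)/4.$$
At most $n^\xi$ permutations differ from a given one at exactly $\xi$ vertices. Theorem 2(ii) therefore bounds the error by
$$\sum_{\xi\ge2}n^\xi\big(e^{-\gamma\xi/120}+3e^{-\xi\Psi(\gamma,n)/19200}\big)+ke^{-D/240}\sum_{\xi\ge0}n^\xi e^{-\gamma\xi/480}+3ke^{-\Psi(D,N)/19200}.$$
By (10), this is at most $\alpha$ when $C$ is large enough. ∎

### A.5 Proof of Theorem 1(ii)

We first bound the error in a two-point experiment, and then embed that experiment in rigid graphs.

**Lemma 3.** There is $c_2=c_2(p_0)>0$ with the following property. Let $t\ge1$, and let $g,u$ be integers with $1\le g\le c_2u$ and $\Psi(g,u)\le c_2t$. Then there is a random $f\in\{\pm1\}^u$ such that:

a. Either $g\le t$ and $f$ is deterministic with exactly $g$ negative entries, or the entries of $f$ are i.i.d. and negative with probability at most $1/200$.

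b. With probability at least $1-e^{-10t}$, $f$ has at least $g$ negative entries.

c. Let $b$ be uniform on $\{\pm1\}^u$ and independent of $f$, and let $b'=bf$ entrywise. Observe $m$ noisy copies of each of $b,b'$. Observe also one further noisy copy of each, in a uniformly random order. Every guess of this order errs with probability at least $e^{-t}/4$.

*Proof.* The Bretagnolle–Huber inequality states that every test between laws $P,Q$ has average error at least $e^{-\mathrm{KL}(P\|Q)}/4$. For (c), it thus suffices to bound the divergence between the two orders by $t$. Put $c_1=p_0/4$ and $\kappa=80/c_1$.

If $g\le c_1t$, take $f$ deterministic with $g$ negative entries. Even when $b$ is revealed, only $2g$ observed bits have different laws under the two orders. Using $\mathrm{KL}\le\chi^2$, the divergence is at most $2g\theta^2/(p(1-p))\le4g/p_0\le t$.

If $g>c_1t$, let the entries be negative independently with probability $q=\kappa g/u$. This is at most $1/200$ for small $c_2$. Chernoff's bound gives (b), since $e^{-\kappa g/8}\le e^{-10t}$.

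Put $\delta=q/(1-q)\le2\kappa g/u$. The coordinates are independent, and the in-sample data have the same law under both orders. Given these data at one coordinate, the two conditional laws of the further pair of bits have all atoms at least $p^2$. They differ only at $(1,-1)$ and $(-1,1)$, where the differences are $\pm\theta w_\delta(x,y)$. By $\mathrm{KL}\le\chi^2$, (8) and Lemma 1, the total divergence is at most
$$\frac{2u\theta^2q\,\mu(\delta)}{p^2}\le\frac{4\kappa^2}{p_0^2}\Psi(g,u)\le t$$
for small $c_2$. ∎

If $t\le n/100$, then (a) and Chernoff's bound show that, for any fixed set $I$ of at most $n$ coordinates,
$$\mathbb P(f\text{ has more than }n/100\text{ negative entries in }I)\le e^{-n/600}.\tag{11}$$

**Lemma 4.** Let $H$ be a uniformly random graph and $G$ a fixed graph. For large $n$, each of the following holds with probability at least $1-e^{-c_3n}$, where $c_3>0$ is absolute:

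a. $H$ is $(n/20)$-rigid.

b. $\min_\sigma d(G,H\circ\sigma)\ge N/4$.

*Proof.* A permutation $\sigma$ that moves $\xi$ vertices moves at least $\xi(n-\xi)+\binom\xi2-\xi/2\ge\xi(n-2)/2$ pairs. By the coloring in A.1, at least $\xi(n-2)/6$ of the indicators $\mathbf 1\{H_e\ne H_{\sigma(e)}\}$ are independent fair bits. Their sum is below $n\xi/20$ with probability $e^{-\Omega(n\xi)}$. Summing over the at most $n^\xi$ permutations for each $\xi\ge2$ proves (a). For (b), Hoeffding's inequality bounds the failure probability by $n!\,e^{-N/8}$. ∎

Put $T=\lfloor\sqrt n\rfloor$, and fix disjoint pairs of *twins* $(v_i,v_i')$, $i\le T$. Let $U$ be the set of the other $n-2T$ vertices. Given a graph $H$ and vectors $f^1,\dots,f^T\in\{\pm1\}^U$, form a graph $B$ from $H$ as follows. Delete all edges with both ends outside $U$, and set
$$B_{v_i'a}=H_{v_ia}f^i_a\qquad(i\le T,\ a\in U).$$

**Lemma 5.** Let $n$ be large. If $H$ is $(n/20)$-rigid and each $f^i$ has at least $\gamma$ and at most $n/100$ negative entries, then $B$ is $\gamma$-rigid.

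*Proof.* Note that $\gamma\le n/100$. Let $\sigma$ have support $W$ of size $\xi$. Since $d(B,H)\le2Tn$, for $\xi\ge160T$ we have
$$d(B,B\circ\sigma)\ge n\xi/20-4Tn\ge n\xi/40\ge\gamma\xi.$$

For $\xi<160T$, use
$$d(B,B\circ\sigma)\ge\sum_{v\in W}\big|\{a\in U\setminus W:B_{va}\ne B_{\sigma(v)a}\}\big|.$$
Rigidity applied to transpositions shows that distinct rows of $H$ differ in at least $n/20$ places. If $v$ and $\sigma(v)$ are not twins of each other, the summand is therefore at least $n/20-162T-2n/100\ge n/40$. If they are twins, it is at least $\gamma-s$, where $s=|W\cap U|$.

At least $s$ summands are of the first kind, and at most $2T$ are of the second. The sum is thus at least $\gamma\xi+s(n/40-\gamma-2T)\ge\gamma\xi$. ∎

In each of the two cases below, we give a prior under which every procedure errs with probability greater than $2\alpha$, while the backgrounds lie outside $\mathcal B(\gamma,D)$ with probability at most $\alpha$. This implies the theorem.

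In both priors, $H$ is uniform, and all unspecified backgrounds are independent uniform graphs. By Lemma 4, except with probability $3k^2e^{-c_3n}$, these graphs and $H$ are $(n/20)$-rigid, and each unspecified background is at distance at least $N/4$ from every relabeling of the other backgrounds. Since $k\le1/\alpha\le e^{cn}$, for small $c$ and large $n$ we have
$$3k^2e^{-c_3n}+ne^{-n/600}\le\alpha/2.\tag{12}$$
Both values of $t$ used below then lie in $[1,n/100]$.

**Case $\gamma\le c\gamma^*$.** Put $t=\frac13\log(n/\alpha)$. By Lemma 1, $\Psi(\gamma,|U|)\le2\Psi(\gamma,n)\le6ct$. So Lemma 3 applies with $g=\gamma$ and $u=|U|$.

Draw $f^1,\dots,f^T$ independently from that lemma, and let $B^{(1)}$ be the twin construction. By Lemma 5, (11) and (12), the backgrounds lie outside $\mathcal B(\gamma,D)$ with probability at most $Te^{-10t}+\alpha/2\le\alpha$.

Let $r=1$, and let $\sigma^*$ swap each pair of twins independently with probability $1/2$. The observations on pairs joining twins to $U$, in class 1 and in $R$, form $T$ independent copies of the experiment in Lemma 3(c). All other observations are independent of these experiments and of the swaps. The posterior of the swaps is therefore a product, and the error probability is at least
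$$1-(1-e^{-t}/4)^T\ge1-e^{-\alpha^{1/3}}\ge\alpha^{1/3}/2>2\alpha.$$

**Case $D\le cD^*$.** Put $t=\frac12\log(1/\alpha)$. Then $\Psi(D,N)\le c\log(k/\alpha)\le4ct$, so Lemma 3 applies with $g=D$ and $u=N$. Set $B^{(1)}=H$ and $B^{(2)}=Hf$.

Suppose that $H$ is $(n/20)$-rigid, and that the negative entries of $f$ form a graph with at least $D$ edges and maximum degree at most $n/100$. Let $\sigma$ move $\xi$ vertices. Each of $f$ and $f\circ\sigma$ has at most $n\xi/100$ negative entries on pairs meeting the support of $\sigma$. Counting these pairs and the remaining pairs separately gives
$$d(B^{(2)},B^{(2)}\circ\sigma)\ge\frac{n\xi}{20}-\frac{2n\xi}{100}\ge\gamma\xi,$$
$$d(B^{(1)},B^{(2)}\circ\sigma)\ge\Big(\frac{n\xi}{20}-\frac{n\xi}{100}\Big)+\Big(D-\frac{n\xi}{100}\Big)\ge D.$$
By (11) and (12), the backgrounds lie outside $\mathcal B(\gamma,D)$ with probability at most $e^{-10t}+\alpha/2\le\alpha$.

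Let $\sigma^*$ be the identity, and let $r$ be uniform on $\{1,2\}$. This is the experiment of Lemma 3(c) with the second further copy withheld. The error probability is at least $\sqrt\alpha/4>2\alpha$. ∎

### A.6 Proof of Theorem 3

For (i), note that $u_h\le n^2$. Lemma 1(ii) gives $\psi(d_h,u_h)\ge c\theta^2d_h$ when $d_h\ge1$, and this is trivial when $d_h=0$. Now apply Theorem 2(i).

For (ii), let $\Omega_{h'}$ be the event that the procedure outputs $h'$. The in-sample graphs have the same law under all hypotheses, so
$$\mathbb E_h\Big(\frac{d\mathbb P_{h'}}{d\mathbb P_h}\Big)^2=\Big(1+\frac{\theta^2}{p(1-p)}\Big)^{d(B_h,B_{h'})}\le e^{C\theta^2d(B_h,B_{h'})}$$
with $C=2/p_0$. By Cauchy–Schwarz,
$$(1-\alpha)^2\le\mathbb P_{h'}(\Omega_{h'})^2\le\mathbb P_h(\Omega_{h'})\,e^{C\theta^2d(B_h,B_{h'})}.$$
Divide by the exponential and sum over $h'\ne h$, using $\sum_{h'\ne h}\mathbb P_h(\Omega_{h'})\le\alpha$. ∎

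### A.7 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For $h=(j,\sigma)$, write
$$X_h=X_{(j,\sigma^*)}+2\sum_eR_e\big(\bar S^{(j)}_{\sigma^*(e)}-\bar S^{(j)}_{\sigma(e)}\big).$$
The two terms depend on at most $3N$ and $3n\xi_h$ independent variables, respectively. Changing one variable changes either term by at most 4.

Apply McDiarmid's inequality to the first term with failure probability $\alpha/(2k)$, once for each class. Apply it to the second term with failure probability $\alpha n^{-2\xi_h}/(2k)$, once for each $h$ with $\xi_h\ge2$. These probabilities sum to at most $\alpha$. Outside the failure events,
$$\mathbb EX_h-X_h=O\Big(n\sqrt{\log(k/\alpha)}+\sqrt{n\xi_h\big(\xi_h\log n+\log(k/\alpha)\big)}\Big).$$
Since $\xi_h\le n$, the claim follows. ∎

*Proof of Proposition 2.* Take the graph of Lemma 5 with exactly $\gamma$ negative entries in each $f^i$. Let $\sigma^*$ be the identity, and write $z=z^{(r)}$. Swapping $v_1$ and $v_1'$ strictly improves the least squares objective exactly when
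$$\sum_{a\ne v_1,v_1'}m^{-1/2}(z_{v_1a}-z_{v_1'a})(R_{v_1a}-R_{v_1'a})<0.$$
The $\gamma$ terms at which the two background rows differ contribute at most $4\gamma\sqrt m=o(\sqrt n)$ in absolute value. The other $n-2-\gamma$ terms are independent and centered, with variance $4(1-\theta^2)^2$ and uniformly bounded fourth moments. By Lyapunov's central limit theorem, the sum is negative with probability $1/2+o(1)$. ∎

### A.8 Details for Remark 1

Keep at most $\lceil2\log n/(1-2p_1)^2\rceil$ graphs per class. By Lemma 1, this loses only a constant factor in $\mu(\delta)$ for $\delta\ge n^{-2}/10$. This range contains every set $\Delta$ chosen above, and we restrict Theorem 2 to such sets.

In (3), replace $\theta/4$ by a small constant $\varepsilon$. Maximize also over a grid, of mesh at most $1/m$, of possible values of $\lambda$. The grid has $O(\log n)$ points.

Every resulting weight has the symmetries of $w_\delta$ and the sign of $x-y$. The pairing in (9) therefore still gives $\mathbb EY_e\ge0$. So the first estimate in Lemma 2 holds with $O(L\log n)$ in place of $L$.

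For $0<t\le m$, the derivatives of $\log\sinh(\lambda t)$ and $\log\cosh(\lambda t)$ in $\lambda$ lie in $[0,m+1/\lambda]$. The weight at the grid point nearest the true $\lambda$ is thus pointwise within constant factors of $w_\delta$. For this weight, (9) and (8) give
$$\sum_e\mathbb EY_e\ge c\varepsilon\, d\mu(\delta),\qquad \sum_e\mathbb EY_e^2\le C\varepsilon^2d\mu(\delta).$$
For small $\varepsilon$, the second estimate in Lemma 2 follows with a different constant in the exponent. The remaining proofs are unchanged. ∎
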